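# A Complexity Classification of Regression under Ordinal Shape Constraints in the $L_p$ and $L_\infty$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression under any fixed finite set of closed constraints that depend only on the relative order of the fitted values. The constraints may be imposed on arbitrary tuples of the $n$ data points. Assuming P $\ne$ NP, we classify all such sets. For finite $p$, the $L_p$ regression can be approximated within a constant factor in polynomial time only when the constraints are isotonic. The $L_\infty$ regression can be computed in polynomial time exactly when the constraints are all closed under minimum, as unimodality is, or all closed under maximum. Otherwise no constant factor below 2 is achievable. In that case an explicit finite test decides between two outcomes: a constant factor is achievable, or no factor $n^{1-\delta}$ is.

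## 1 Introduction

A *shape* of arity $r$ is a nonempty closed set $R\subseteq\mathbb R^r$ that is preserved when any increasing bijection of $\mathbb R$ is applied to all coordinates. Fix a finite set $\Gamma$ of shapes, each of arity at most $k$. An instance of *$\Gamma$-regression* consists of rational data $\mathbf x=[x_1,\dots,x_n]$ and $m$ constraints $(w_{i_1},\dots,w_{i_r})\in R$, with $R\in\Gamma$. The indices, which we call *points*, are arbitrary and may repeat. We seek a vector $\mathbf w$ that satisfies the constraints and minimizes

$$
\mathcal E_p(\mathbf w)=\begin{cases}\left(\sum_i|x_i-w_i|^p\right)^{1/p}&1\le p<\infty,\\ \max_i|x_i-w_i|&p=\infty.\end{cases}
$$

Constant vectors are always feasible. A *$\rho$-approximation* is a feasible vector whose error is at most $\rho$ times the optimum.

The shape $w_1\le w_2$ gives isotonic regression. The shape $w_2\ge\min(w_1,w_3)$, imposed on all ordered triples of a sequence, gives unimodal regression. We call $\Gamma$ *min-closed* if each of its shapes is closed under coordinatewise minimum, and define *max-closed* likewise. Section 2 defines a weaker property, *tameness*. It asks that membership in a shape be decided by comparisons with one pivot at a time, and that breaking ties be an easy Boolean problem.

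We show that every $\Gamma$ is of one of four types. Below, $p\in[1,\infty)$ is a fixed rational and $\delta\in(0,1)$ is any constant.

- (I) $\Gamma$ is both min-closed and max-closed. Then the problem is isotonic regression, for which polynomial time algorithms are known.
- (II) $\Gamma$ is exactly one of the two. The $L_\infty$ regression takes $O(m+n\log(K+1))$ time, where $K$ is the number of distinct data values. The $L_p$ regression is NP-hard to approximate within $2^{(\log n)^{1-\delta}}$.
- (III) $\Gamma$ is neither, but is tame. In $L_\infty$, a $(k+1)$-approximation takes polynomial time, and a $(2-\delta)$-approximation is NP-hard. In $L_p$, an $n^{(1-\delta)/p}$-approximation is NP-hard.
- (IV) $\Gamma$ is not tame. An $n^{1-\delta}$-approximation is NP-hard, both in $L_\infty$ and in $L_p$.

Several of these bounds are tight. For some $\Gamma$ of type III the factor 2 is achievable, while for others a factor $\Omega(k)$ is necessary. The exponent $1/p$ in (III) is optimal, and so is the exponent 1 for $L_\infty$ in (IV).

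| Constraint | Shape | Type |
|---|---|---|
| Isotonic | $w_1\le w_2$ | I |
| Unimodal | $w_2\ge\min(w_1,w_3)$ | II |
| Quasiconcave on $\mathbb R^d$ | $w_0\ge\min(w_1,\dots,w_{d+1})$ | II |
| Ultrametric | $w_1\le\max(w_2,w_3)$ | II |
| Cyclic order | some rotation of $(w_1,w_2,w_3)$ is nondecreasing | III |
| Monotone, direction unknown | $w_1\le w_2\le w_3$ or $w_1\ge w_2\ge w_3$ | IV |

As an illustration, suppose that treatments are arranged in overlapping series of three doses each. If the response is known to be unimodal along each series, the best $L_\infty$ fit takes nearly linear time. If it is known to be monotone along each series, in a direction that may vary between series, even a very crude fit is NP-hard to find.

Our lower bounds use the freedom to place constraints on arbitrary tuples. They do not apply to a single sequence, where $L_1$ unimodal regression is easy.

After reviewing earlier work, we develop the structure of shapes in Section 2. Section 3 gives the algorithms. Section 4 proves the lower bounds for types III and IV, and Section 5 the lower bound for type II.

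### 1.1 Previous Work

Boyarshinov and Magdon-Ismail [4] give linear time $L_\infty$ isotonic and unimodal regression on a sequence. For $L_1$ isotonic regression they split the problem at pivots, and approximate it using equally spaced levels. Their paper suggested both our question and our use of pivots and grids. Stout [17] solves $L_1$ unimodal regression on a sequence in $O(n\log n)$ time. On an arbitrary directed graph, isotonic regression takes polynomial time, exactly for $p=1,2$ and to any prescribed accuracy otherwise [10, 14].

Other shapes have been studied one at a time. Ultrametric fitting is easy in $L_\infty$ [9] and NP-hard in $L_1$ [13]. Quasiconvex fitting is treated in $L_\infty$ in [19], and by mixed-integer optimization in $L_2$ in [15]. Our exact algorithm combines the method of subdominants [6, 19] with Horn propagation [8], and we claim no novelty for these ingredients. The contribution here is that the method covers every exactly solvable case, together with the approximability of the remaining cases.

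Our shapes are the positive temporal relations of [5]. Bodirsky and Kára [3] classify satisfiability for all order-invariant relations, with min and max among the tractable operations. Order-invariant costs are classified in [2]. Neither setting measures distance from data. For a fixed finite set of levels there are general results on exact optimization [12, 18], and for two levels, on approximation [1, 11]. Two levels do not determine the answer here: the cyclic order shape contains every 0/1 triple, yet its regression is NP-hard.

We use two published complexity results.

**Schaefer's theorem [16].** *Fix a finite set of Boolean relations. Satisfiability of conjunctions of these relations, with the constants 0 and 1 allowed, is in P if one of the operations $\wedge$, $\vee$, majority and $a\oplus b\oplus c$ preserves all the relations. Otherwise it is NP-complete.*

**Monotone formulas [7].** *For every $\delta>0$, it is NP-hard to approximate within $2^{(\log s)^{1-\delta}}$ the least number of true variables needed to satisfy an AND/OR formula of size $s$.*

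## 2 Shapes and Pivots

An *image* of $\mathbf a$ is a vector obtained by applying one nondecreasing function to all its entries. Equivalently, $\mathbf b$ is an image of $\mathbf a$ if $a_i\le a_j$ implies $b_i\le b_j$.

**Proposition 2.1** *A nonempty set is a shape if and only if it contains all images of its members. The optimal $L_\infty$ error $\epsilon^*$ of any instance is one of the numbers $|x_i-x_j|/2$.*

**Proof:** On a finite set, a nondecreasing function is a limit of increasing bijections. Hence a shape contains all images of its members. Conversely, the images of a vector form a closed cone, and there are only finitely many such cones.

It follows that the feasible set of an instance is a finite union of these cones. Consider the cone of $\mathbf a$, and let $\epsilon=\max\{(x_i-x_j)/2:a_i\le a_j\}$. Every vector in the cone has error at least $\epsilon$, and $w_j=\max\{x_i:a_i\le a_j\}-\epsilon$ attains this error. ∎

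A *rule* is an inequality $w_h\ge\min_{i\in B}w_i$, with $B$ nonempty. Descriptions of this kind are familiar for temporal relations [3, 5]. We include a proof for completeness.

**Proposition 2.2** *A shape is min-closed if and only if it is defined by rules. It is both min-closed and max-closed if and only if it is defined by inequalities $w_h\ge w_i$.*

**Proof:** Both "if" statements are immediate. Let $R$ be min-closed, and let $\mathbf a$ satisfy every rule that holds throughout $R$. Fix $h$ and put $B=\{i:a_i>a_h\}$.

If $B$ is nonempty, $\mathbf a$ violates the rule for $(h,B)$, so some $\mathbf b\in R$ also does. Replace the entries of $\mathbf b$ that are at most $b_h$ by $a_h$, and the others by $\max_i a_i$. This gives a member of $R$ that is at least $\mathbf a$ everywhere and agrees with it at $h$. If $B$ is empty, the constant vector $a_h$ has these properties. Taking the minimum over $h$ shows that $\mathbf a\in R$.

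Suppose that $R$ is also max-closed, and that the rule for $(h,B)$ holds on $R$. If no inequality $w_h\ge w_i$ with $i\in B$ holds on $R$, then for each $i\in B$ there is a 0/1 member of $R$ that is 0 at $h$ and 1 at $i$. Their maximum violates the rule. So each rule is implied by a single inequality that holds on $R$. ∎

This settles type I. To describe the other types, associate with $\mathbf a$ its *cut vectors* $([a_j\ge\gamma])_j$, for $\gamma\in\mathbb R$, and its *pivot vectors* $(\operatorname{sgn}(a_j-a_i))_j$, one for each $i$. Here $[\cdot]$ denotes a truth value in $\{0,1\}$. All these vectors are images of $\mathbf a$.

A shape $R$ is *cut-determined* if it contains every vector whose cut vectors all lie in $R$. It is *pivot-determined* if the same holds for pivot vectors. Every cut vector is an image of a pivot vector, so the first property implies the second.

Next let $\mathbf a\in R$ have a nonempty set $Z$ of zero entries. The *local shape* at $\mathbf a$ is

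$$R_{\mathbf a}=\{\mathbf b\in\mathbb R^Z:\ \mathbf a+\eta\mathbf b\in R\text{ for all small }\eta>0\},$$

where $\mathbf b$ is extended by zero outside $Z$. It is itself a shape, and it records the permitted ways of breaking the tie on $Z$. Its 0/1 members form a *local relation*. There are finitely many local relations, and each contains both constant vectors. Note that $R_{\mathbf 0}=R$.

We call $\Gamma$ **tame** if it has the following two properties.

**T1:** Every shape in $\Gamma$ is pivot-determined.

**T2:** One of the operations $\wedge$, $\vee$ and $a\oplus b\oplus c$ preserves all local relations of all shapes in $\Gamma$.

Both can be checked by enumerating the orderings, with ties, of at most $k$ coordinates. The next lemma shows that the four types are disjoint.

**Lemma 2.3** *If $\Gamma$ is min-closed, then its shapes are cut-determined and $\Gamma$ is tame. Conversely, a cut-determined shape whose 0/1 members are closed under $\wedge$ is min-closed. The same holds for max and $\vee$.*

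**Proof:** A rule violated by a vector is violated by one of its cut vectors. Local shapes inherit closure under minimum. For the converse, a cut vector of $\min(\mathbf a,\mathbf b)$ is the $\wedge$ of the corresponding cut vectors of $\mathbf a$ and $\mathbf b$. Negating all values gives the statements for max. ∎

We will also need some binary constraints. The only binary shapes are $=$, $\le$, $\ge$ and $\mathbb R^2$. To *identify* coordinates of a shape means to fill them with the same point.

**Lemma 2.4** *Suppose that some $R\in\Gamma$ is not the whole space.*

- *(i) Identifying coordinates of some local shape gives $=$ or $\ge$. Imposing it in both directions gives equality.*
- *(ii) Either $\le$ can be obtained in this way, or membership in each shape of $\Gamma$ is unchanged when the distinct values of a vector are permuted.*

**Proof:** (i) Take a vector outside $R$ with the fewest distinct values. It is not constant. Merge two consecutive values, and translate so that the merged value is 0. The result $\mathbf a$ lies in $R$. The 0/1 vector that restores the split does not lie in $R_{\mathbf a}$. Identifying its zero coordinates, and also its one coordinates, gives a binary shape that omits $(0,1)$.

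(ii) If a local relation contains a vector but not its complement, the same identification gives $\le$. Otherwise every local relation is closed under complement. We may then merge two consecutive values of any member of a shape, and split them in the opposite order, without leaving the shape. Such exchanges generate all permutations. ∎

## 3 $L_\infty$ Regression: Algorithms

### 3.1 Exact Regression

Let $\Gamma$ be min-closed. The max-closed case follows by negating all values. By Proposition 2.2, the constraints are equivalent to $O(m)$ rules of bounded size.

---
**Algorithm 1** Exact $L_\infty$ regression under rules.

1. Start with all points unmarked.
2. For each distinct data value $\gamma$, in decreasing order:
   - mark all points with $x_i=\gamma$;
   - while some rule $(h,B)$ has all of $B$ marked and $h$ unmarked, mark $h$;
   - set $u_i=\gamma$ for every point first marked in this round.
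3. Let $D=\max_i(u_i-x_i)$, and return $\mathbf u-D/2$.
---

The vector $\mathbf u$ is feasible, and $\mathbf u\ge\mathbf x$. By induction on the order of marking, every feasible $\mathbf v\ge\mathbf x$ satisfies $\mathbf v\ge\mathbf u$. If $\mathbf w$ is feasible with error $\epsilon$, we may take $\mathbf v=\mathbf w+\epsilon$. This gives $\mathbf u\le\mathbf x+2\epsilon$, so $\epsilon\ge D/2$. The output is feasible and has error at most $D/2$, so it is optimal.

The propagation takes linear time if each rule keeps a count of its unmarked points. Sorting takes $O(n\log(K+1))$ time. We obtain the following theorem.

**Theorem 3.1** *If $\Gamma$ is min-closed or max-closed, the $L_\infty$ regression can be found in $O(m+n\log(K+1))$ time.*

### 3.2 Approximate Regression

Now let $\Gamma$ be tame. We round an unknown optimal solution to a coarse grid, so that each point has at most two possible levels. A constraint could still couple the choices made at different grid lines. Property T1 lets us remove this coupling, and T2 then lets us make the choices.

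Fix a trial error $\epsilon>0$. Put $\Delta=2k\epsilon$ and $\theta_t=t\Delta$ for $t\in\mathbb Z$. Point $i$ is *undecided at $\gamma$* if $x_i-\epsilon<\gamma\le x_i+\epsilon$. If it is not, then $[w_i\ge\gamma]=[x_i\ge\gamma]$ for every $\mathbf w$ of error at most $\epsilon$.

Let $b_i(t)$ be a Boolean unknown if $i$ is undecided at $\theta_t$, and the constant $[x_i\ge\theta_t]$ otherwise. Each point has at most one unknown. For either value of that unknown, $b_i(t)$ is nonincreasing in $t$.

Consider one constraint, with shape $R$. Its points are undecided on at most $k$ half-open intervals, each of length $2\epsilon$. These cannot cover a closed interval of length $\Delta$. So for each $t$ we can choose $\gamma_t\in[\theta_t,\theta_{t+1}]$ at which none of its points is undecided. The choice depends on the constraint.

Divide the coordinates of the constraint into blocks

$$B_t=\{i:\gamma_{t-1}\le x_i<\gamma_t\}.$$

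Let $\sigma^t$ be the vector that is $-1$ on earlier blocks, $0$ on $B_t$, and $1$ on later blocks. For each of the at most $k$ nonempty blocks, we require

$$\sigma^t\in R\qquad\text{and}\qquad (b_i(t))_{i\in B_t}\in R_{\sigma^t}.\tag{$*$}$$

---
**Algorithm 2** Approximate $L_\infty$ regression for tame $\Gamma$.

1. If $\mathbf x$ is feasible, return it.
2. For each positive $\epsilon=|x_i-x_j|/2$, in increasing order:
   - form the conditions $(*)$ for all constraints;
   - if they have a solution, return $\mathbf v$, where $v_i=\theta_t+\Delta/2$ for the largest $t$ with $b_i(t)=1$.
---

By T2 and Schaefer's theorem, each iteration takes polynomial time.

**Lemma 3.2** *If $\epsilon\ge\epsilon^*$, the conditions $(*)$ have a solution.*

**Proof:** Let $\mathbf w$ be optimal, and set $b_i(t)=[w_i\ge\theta_t]$. This agrees with the constants. Fix a constraint and a block $B_t$. Map the four intervals

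$$(-\infty,\gamma_{t-1}),\quad[\gamma_{t-1},\theta_t),\quad[\theta_t,\gamma_t),\quad[\gamma_t,\infty)$$

to $-1,0,\frac12,1$ respectively. No point of the constraint is undecided at $\gamma_{t-1}$ or $\gamma_t$. So the image of $\mathbf w$ equals $b_i(t)/2$ on $B_t$, and equals $\sigma^t$ elsewhere. This image lies in $R$, which gives both parts of $(*)$. ∎

**Lemma 3.3** *Every solution of the conditions $(*)$ gives a feasible $\mathbf v$ with $\mathcal E_\infty(\mathbf v)\le(k+1)\epsilon$.*

**Proof:** If $b_i(t)=1$ and $b_i(t+1)=0$, then $\theta_t\le x_i+\epsilon$ and $\theta_{t+1}>x_i-\epsilon$. Hence $|v_i-x_i|\le\epsilon+\Delta/2=(k+1)\epsilon$.

Fix a constraint, and define $a_i=2t+b_i(t)$ for $i\in B_t$. By $(*)$, the vector that equals $b_i(t)/2$ on $B_t$ and $\sigma^t$ elsewhere lies in $R$. Each pivot vector of $\mathbf a$ whose pivot is in $B_t$ is an image of that vector. So all pivot vectors of $\mathbf a$ lie in $R$, and T1 gives $\mathbf a\in R$.

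For $i\in B_t$ we have $\theta_{t-1}\le\gamma_{t-1}\le x_i-\epsilon$ and $\theta_{t+1}\ge\gamma_t>x_i+\epsilon$. Thus $b_i(t-1)=1$ and $b_i(t+1)=0$, and so

$$v_i=\left(\lceil a_i/2\rceil-\tfrac12\right)\Delta.$$

On this constraint, $\mathbf v$ is therefore an image of $\mathbf a$, and lies in $R$. ∎

When the shapes are cut-determined, blocks are not needed. Take $\Delta=2\epsilon$, and replace $(*)$ by the requirement that $(b_i(t))_i$ satisfy all constraints, for every $t$. Only $O(n)$ different vectors of unknowns and constants occur. The cut vectors of an optimal solution meet this requirement when $\epsilon\ge\epsilon^*$. Conversely, the vectors $(b_i(t))_i$ are the cut vectors of $\mathbf v$, so $\mathbf v$ is feasible. Its error is at most $\epsilon+\Delta/2=2\epsilon$. We have proved the following.

**Theorem 3.4** *If $\Gamma$ is tame, a $(k+1)$-approximate $L_\infty$ regression can be found in polynomial time. If its shapes are also cut-determined, the factor is 2.*

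Since $\mathcal E_\infty\le\mathcal E_p\le n^{1/p}\mathcal E_\infty$, the same output is a $(k+1)n^{1/p}$-approximation in $L_p$.

**Arbitrary shapes.** For every $\Gamma$, an $n$-approximation in $L_\infty$ is easy. Split the sorted data at all gaps longer than $2\epsilon$, and move each group to its midpoint. The error is at most $n\epsilon$. If $\epsilon\ge\epsilon^*$, an optimal solution keeps the groups in strict order, so the result is an image of it and is feasible. It suffices to try the values in Proposition 2.1 in increasing order.

## 4 Lower Bounds for Types III and IV

We first build NP-hard problems in which a few points are held at distinct levels. A regression is free to collapse those levels, so we then show how to make collapsing expensive.

A *banded system* is a set of $\Gamma$-constraints in which each point $i$ belongs to a *band* $\beta(i)\in\mathbb Z$. A band is either a single point, called an *anchor*, or is *active*. In a system with $\ell\in\{2,3\}$ labels, each active band contains $\ell$ special points, called *pins*, with the prescribed labels $0,\dots,\ell-1$. Anchors have label 0.

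A *solution* gives each remaining point a label $\lambda(i)\in\{0,\dots,\ell-1\}$ so that the vector $(3\beta(i)+\lambda(i))_i$ satisfies the constraints. We refer to pins by their labels. A real vector $\mathbf w$ *separates the bands* if $\beta(i)<\beta(j)$ implies $w_i<w_j$.

**Lemma 4.1** *Suppose that $\mathbf w$ satisfies the constraints, separates the bands, and is strictly increasing along the pins of each active band. Then the system has a solution.*

**Proof:** Let $\lambda(i)$ count the pins of positive label in the band of $i$ whose value is at most $w_i$. Each pin receives its own label, and $(3\beta(i)+\lambda(i))_i$ is an image of $\mathbf w$. ∎

A system with only one active band will use band 0, with anchors in the bands $\pm1,\dots,\pm k$. Any local shape $R_{\mathbf a}$ can then be imposed within band 0: fill the nonzero coordinates of $\mathbf a$ with anchors having the same signs and relative order. In particular, the binary constraints of Lemma 2.4 are available.

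**Lemma 4.2** *If $\Gamma$ is not tame, solvability is NP-hard for systems with two labels and at most two active bands.*

**Proof:** Suppose that T2 fails. A relation that contains $\mathbf 0$ and is closed under majority is also closed under $\wedge$. So none of Schaefer's four operations preserves all local relations. His theorem gives the claim, with one active band and the pins as constants.

Suppose instead that T1 fails for $R$. Among vectors outside $R$ whose pivot vectors all lie in $R$, choose $\mathbf a$ with the least number $d$ of distinct values. Then $d\ge4$, since a vector with at most three values is an image of one of its pivot vectors.

Merge the two lowest values of $\mathbf a$. Each pivot vector of the result is an image of a pivot vector of $\mathbf a$. By minimality, the result lies in $R$. The same holds if we merge the two highest values.

Use active bands $0$ and $d-3$, with anchors in the $d-4$ bands between them. Define a constraint $Q(s,s',t,t')$, for $s,s'$ in the lower band and $t,t'$ in the upper band, by filling the $d$ value classes of $\mathbf a$, in increasing order, with $s$, $s'$, the anchors, $t$ and $t'$. We have shown that, in terms of labels:

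- $Q$ fails at $(0,1,0,1)$;
- $Q$ holds whenever $s\le s'$, $t\le t'$, and at least one of these is an equality.

Represent a literal $u$ by the pair $(u,1)$, and a literal $\neg u$ by the pair $(0,u)$. The pair is strictly increasing exactly when the literal is false. Thus $Q$ expresses any clause consisting of one literal from each active band.

Given a 3-SAT formula, put a copy of each variable in each active band, and make the copies agree using two such clauses. For a clause $l_1\vee l_2\vee l_3$, add lower points $s,s'$ and an upper point $t$, and impose

$$Q(s,s',t,1),\qquad \neg s\vee l_1,\qquad \neg t\vee l_2,\qquad s'\vee l_3.$$

Each $l_i$ is taken from the band opposite to the other literal in its clause. If all the $l_i$ are false, then $(s,s',t)=(0,1,0)$ and $Q$ fails. If $l_1$, $l_2$ or $l_3$ is true, we can take $(s,s',t)=(1,1,0)$, $(0,1,1)$ or $(0,0,0)$ respectively. ∎

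**Lemma 4.3** *If $\Gamma$ has type III, solvability is NP-hard for systems with three labels and one active band.*

**Proof:** We first express a ternary relation $S$ on $\{0,1,2\}$ with the following properties.

- (a) $S(f,g,h)$ holds whenever $f\le h$ and $g\in\{f,h\}$.
- (b) $S(0,1,2)$ fails.
- (c) Either the constraint $\le$ is available, or $S$ fails on every triple of distinct labels.

Suppose that some $R\in\Gamma$ is not cut-determined. Take a vector outside $R$ whose cut vectors all lie in $R$. By T1, one of its pivot vectors $\sigma$ lies outside $R$. The cut vectors of $\sigma$ lie in $R$, so $\sigma$ has three distinct values. Identifying coordinates with equal values in $\sigma$ gives a shape $S$ that contains $(0,0,1)$ and $(0,1,1)$, but not $(0,1,2)$. This gives (a) and (b), and Lemma 2.4(ii) gives (c).

Suppose instead that all shapes are cut-determined. Since $\Gamma$ is neither min-closed nor max-closed, Lemma 2.3 shows that the operation in T2 is $a\oplus b\oplus c$. So the 0/1 members of each shape form a linear space over $\mathbb F_2$ that contains $\mathbf 1$. Lemma 2.3 also gives a shape $R$ with 0/1 members $\mathbf a,\mathbf b$ such that $\mathbf a\wedge\mathbf b\notin R$.

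All four patterns $(a_i,b_i)$ occur. Otherwise $\mathbf a\wedge\mathbf b$ would be one of $\mathbf 0$, $\mathbf a$, $\mathbf b$ and $\mathbf a\oplus\mathbf b\oplus\mathbf 1$. Identify coordinates with equal patterns, obtaining a shape $E$ of arity four. Its 0/1 members form a proper subspace containing the span of $\mathbf 1,\mathbf a,\mathbf b$, so they are exactly the vectors of even weight. Since $E$ is cut-determined, it consists of the vectors in which every value occurs an even number of times.

Express $S(f,g,h)$ as $E(f,g,h,e)$, with a new point $e$ for each use. This says that $f,g,h$ are not all distinct, so (a)–(c) hold again.

We now encode 3-SAT. For each variable $u$ impose $S(0,u,2)$, which says that $u\in\{0,2\}$. Read 2 as true. Assume first that $\le$ is available. With new points $f,g,h,h'$, impose

$$f\le u_1,\quad u_2\le h,\quad u_3\le h',\quad g\le1,\quad S(f,g,h),\quad S(g,1,h').$$

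If $(u_1,u_2,u_3)=(0,2,2)$, then $f=0$ and $h=h'=2$. By (b), the last two constraints exclude $g=1$ and $g=0$, so there is no solution. In every other case, (a) gives a solution:

| Case | $(f,g,h,h')$ |
|---|---|
| $u_1=2$ | $(1,1,2,2)$ |
| $u_2=0$ | $(0,1,1,2)$ |
| $u_3=0$ | $(0,0,2,1)$ |

We have therefore expressed the clause $u_1\vee\neg u_2\vee\neg u_3$.

If $\le$ is not available, (a) and (c) give the following equivalences, for $u\in\{0,2\}$:

$$
\begin{aligned}
S(0,g,1)&\iff g\le1,\\
S(0,f,1)\wedge S(f,u,2)&\iff f\le\min(1,u),\\
S(1,h,2)\wedge S(0,u,h)&\iff h\ge\max(1,u).
\end{aligned}
$$

These can replace the four inequalities, because the solutions in the table have $f\le1\le h,h'$.

Properties (a)–(c) are unchanged if we exchange the labels 0 and 2 and reverse the arguments of $S$. So we can also express $\neg u_1\vee u_2\vee u_3$. Using pins for $u_1$, the two clause types force any two chosen variables to be complementary. With complements available, they express every 3-clause. ∎

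### 4.1 From Banded Systems to Regression

We replace the pins by a long chain of points with increasing data. A good regression cannot collapse the whole chain. We attach a copy of the system at every place where the chain might rise.

**Theorem 4.4** *If $\Gamma$ is not tame, finding an $n^{1-\delta}$-approximation is NP-hard, in $L_\infty$ and in $L_p$.*

**Proof:** Take a system from Lemma 4.2, with $N$ points. Let $L\ge4$ be an integer. Put $D=3L$ for $L_\infty$, and $D=3L^2$ for $L_p$. An anchor in band $\beta$ receives the datum $D\beta$.

Replace each active band $\beta$ as follows. Create chain points $c_0,\dots,c_L$, where $c_j$ has datum $D\beta+j$. For $0\le j<L$, create a copy of the band that uses $c_j$ and $c_{j+1}$ as its pins. Its other points are new, and have datum $D\beta+j+\frac12$. For every choice of one copy of each active band, impose all constraints of the system. There are at most $L^2$ choices, and $n\le LN$.

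Suppose that the system has a solution. Keep the anchors and chain points at their data, and give copy $j$ of point $i$ the value $D\beta(i)+j+\lambda(i)$. This is feasible, with $\mathcal E_\infty\le\frac12$ and $\mathcal E_p\le\frac12(LN)^{1/p}$.

Suppose that it has no solution, and let $\mathbf w$ be feasible. If $\mathbf w$ does not separate the bands, some point has error at least $(D-L)/2$. Otherwise, by Lemma 4.1, some chain has no rise, so $w(c_0)\ge\dots\ge w(c_L)$. Then $c_0$ or $c_L$ has error at least $L/2$. Moreover, for each $j\le L/4$, one of $c_j$ and $c_{L-j}$ has error at least $L/4$. In both cases,

$$\mathcal E_\infty(\mathbf w)\ge L/2,\qquad\text{respectively}\qquad \mathcal E_p(\mathbf w)\ge(L/4)^{1+1/p}.$$

In either norm, the optimal errors of unsolvable and solvable systems are separated by a factor of at least $L/(8N)$. Take $L=(8N)^c$, for a fixed integer $c>2/\delta$. The construction is polynomial, and this factor exceeds $n^{1-\delta}$. ∎

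With three labels we need two rises close together. This is where the factor 2 comes from.

**Theorem 4.5** *If $\Gamma$ has type III, it is NP-hard to find a $(2-\delta)$-approximation in $L_\infty$, or an $n^{(1-\delta)/p}$-approximation in $L_p$.*

**Proof:** Take a system from Lemma 4.3, with $N$ points. Equality constraints are available by Lemma 2.4(i), and they are enforced by every feasible vector that separates the bands.

For $L_\infty$, fix an integer $L>1/\delta$. For $-2L\le j\le2L$, let $c_j$ be a pair of points constrained to be equal, with data $j/L-1$ and $j/L+1$. For all $i<0<j$ with $j-i\le2L$, create a copy of the system with pins $c_i,c_0,c_j$. Its other active points are new, and have datum $(i+j)/(2L)$. The anchors are shared, and the anchor of band $\beta$ has datum $10\beta$.

Given a solution, put each $c_j$ at $j/L$, keep the anchors at their data, and put every other point at the value of the pin with its label. This is feasible and has error 1.

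Conversely, let $\mathbf w$ be feasible with error less than $2-1/L$. It separates the bands, and so

$$|w(c_j)-j/L|<1-1/L\qquad\text{for all }j.$$

Let $z=w(c_0)$. Choose the largest $i$ with $i/L\le z-1+1/L$, and the smallest $j$ with $j/L\ge z+1-1/L$. Then $i<0<j$ and $j-i<2L$. Furthermore, $w(c_i)<w(c_0)<w(c_j)$. Applying Lemma 4.1 to this copy gives a solution of the system. Hence an unsolvable system has optimal error at least $2-1/L>2-\delta$.

For $L_p$, use a single copy of the system. Replace each pin by $M$ points constrained to be equal, with its label as their datum. Give the other active points the datum 1, and the anchor of band $\beta$ the datum $(M+2)\beta$. A solution gives error at most $N^{1/p}$.

If there is no solution, Lemma 4.1 shows that a feasible vector either fails to separate the bands or moves all $M$ copies of some pin by at least $\frac12$. Either way, its error is at least $M^{1/p}/2$. The gap is $\frac12(M/N)^{1/p}$, and $n\le N+3M$. Taking $M$ to be a sufficiently large fixed power of $N$ completes the proof. ∎

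### 4.2 Tightness

The shape $E$ in Lemma 4.3 is cut-determined, and its local relations are given by parity conditions. It is neither min-closed nor max-closed, so it has type III. By Theorems 3.4 and 4.5, its best polynomial time factor in $L_\infty$ is exactly 2, unless P = NP.

At the other extreme, the dependence on $k$ in Theorem 3.4 cannot be removed.

**Proposition 4.6** *For every $L\ge4$, there is a tame shape of arity $k=4L+5$ whose $L_\infty$ regression is NP-hard to approximate within any factor below $L/2$.*

**Proof:** Let $P$ consist of the nondecreasing vectors in $\mathbb R^k$ whose rises $a_t<a_{t+1}$ all occur at positions $t$ of the same parity. A descent is visible in a pivot vector, and so are two successive rises of different parity. Thus T1 holds. Each local relation is a chain of 0/1 vectors, so T2 holds.

Let $Q$ be the shape $s\le s'\le t\le t'$ with $s=s'$ or $t=t'$. It fails T1 at $\mathbf a=(0,1,2,3)$. Apply the two-band construction of Lemma 4.2 to this vector, followed by the $L_\infty$ construction of Theorem 4.4 with the given $L$.

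Replace each constraint $Q(s,s',t,t')$ between copies $j$ and $j'$ by

$$P(s,s',y_3,\dots,y_{k-2},t,t').$$

The points $y_i$ are new. Their data $\xi_i$ are equally spaced from $\xi_3=j+1$ to $\xi_{k-2}=3L+j'$, so the spacing is less than 1. Since $k$ is odd, the new constraint implies the old one. An unsolvable system therefore still has error at least $L/2$.

For a solvable system, extend the vector from Theorem 4.4 as follows. If $t=t'$, put $y_3=s'$, and put $y_i=y_{i+1}=\xi_i$ for even $i$ with $4\le i\le k-3$. Otherwise $s=s'$. Put $y_{k-2}=t$, and put $y_i=y_{i+1}=\xi_i$ for odd $i$ with $3\le i\le k-4$. The result is feasible and has error at most 1. ∎

## 5 $L_p$ Regression for Type II

It remains to show that closure under minimum alone does not help in $L_p$. Such a $\Gamma$ can evaluate monotone formulas.

**Theorem 5.1** *If $\Gamma$ has type II, finding a $2^{(\log n)^{1-\delta}}$-approximation in $L_p$ is NP-hard.*

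**Proof:** By symmetry, let $\Gamma$ be min-closed. By Lemma 2.3, some $R\in\Gamma$ has 0/1 members $\mathbf a,\mathbf b$ with $\mathbf a\vee\mathbf b\notin R$. Its 0/1 members are closed under $\wedge$ but not under $\vee$, so they are not closed under complement. Identifying coordinates of $R$ therefore gives $\le$, and hence also equality.

Let $T(e,f,g)$ be the constraint that fills the coordinates with $(a_i,b_i)=(1,0),(0,1),(0,0)$ by $e,f,g$ respectively. The remaining coordinates are filled by a special point $z_1$. When $z_1=1$, this constraint holds at $(1,0,0)$, $(0,1,0)$, $(0,0,0)$ and $(1,1,1)$. It fails at $(1,1,0)$.

Take an AND/OR formula with binary gates and $s$ nodes. Let $\mu\ge1$ be the least number of true variables that satisfies it, and put $M=4s$. Here the value 0 will mean true.

Represent each variable by $M$ points constrained to be equal, and each gate by one point. For a gate $y$ with inputs $u,v$, impose the following.

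- For an AND gate: $u\le y$ and $v\le y$.
- For an OR gate: $u\le e$, $v\le f$, $T(e,f,g)$ and $g\le y$, with new points $e,f,g$.

All these points have datum 1. Let $z_0$ and $z_1$ each be a group of $Ms$ equal points, with data 0 and 1 respectively. Constrain the output of the formula to be at most $z_0$. Then $n=O(s^2)$.

Evaluate the formula on an optimal assignment, taking $(e,f,g)=(u,v,y)$ at each OR gate. This gives a feasible vector with

$$\mathcal E_p^p\le M\mu+4s\le2M\mu.$$

Conversely, any feasible $\mathbf w$ yields a satisfying assignment with at most $2^p\mathcal E_p(\mathbf w)^p/M$ true variables. If $w(z_0)\ge\frac12$ or $w(z_1)<\frac12$, this bound is at least $s$, and we set every variable true. Otherwise consider the cut vector of $\mathbf w$ at $\frac12$, which is feasible. Set a variable true when its entry is 0. By induction, every false gate has entry 1. The output has entry 0, so the formula is satisfied. Each true variable contributes at least $M/2^p$ to $\mathcal E_p(\mathbf w)^p$, which gives the bound.

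A $\rho$-approximate regression thus gives an assignment with at most $2^{p+1}\rho^p\mu$ true variables. For $\rho=2^{(\log n)^{1-\delta}}$ and large $s$, this is within the factor $2^{(\log s)^{1-\delta/2}}$ of the optimum, which is NP-hard to achieve [7]. ∎

Together with Proposition 2.2 and Theorems 3.1, 3.4, 4.4 and 4.5, this proves (I)–(IV). In particular, we have the following classification.

**Theorem 5.2** *Let $\Gamma$ be a finite set of shapes, let $p\in[1,\infty)$ be rational, and assume P $\ne$ NP. In polynomial time, $\Gamma$-regression can be*

- *(i) approximated within a constant factor in $L_p$ if and only if every shape is defined by inequalities $w_i\le w_j$;*
- *(ii) solved exactly in $L_\infty$ if and only if $\Gamma$ is min-closed or max-closed, and the same condition characterizes approximation within a constant factor below 2;*
- *(iii) approximated within a constant factor in $L_\infty$ if and only if $\Gamma$ is tame.*

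## 6 Conclusion

Among finite sets of ordinal constraints imposed on arbitrary tuples, and assuming P $\ne$ NP, isotonic regression is the only tractable case for finite $p$. For $L_\infty$, the exactly solvable cases are those that share the closure property of unimodality, or its mirror image. A constant factor survives precisely when the constraints can be checked one pivot at a time and ties are easy to break.

Some quantitative gaps remain. For a given $\Gamma$ of type III that is not cut-determined, our general bounds place the best $L_\infty$ factor only between 2 and $k+1$. For cyclic order, this leaves the range from 2 to 4. For type II in $L_p$, our lower bound $2^{(\log n)^{1-\delta}}$ is far from the upper bound $n^{1/p}$. It would also be interesting to classify the problem when the constraints must follow a fixed geometry, such as the rows and columns of a grid.
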